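# Identification and minimax rates for relative vaccine efficacy in case-only studies with delayed diagnosis

Claude

*Autonomous unpublished manuscript*

## Abstract

Case-only estimators of relative vaccine efficacy adjust for the time of infection, but surveillance records the time of diagnosis. We determine the cost of a random delay between the two. We assume a constant relative efficacy, discrete covariates, and a cohort that is uninfected when surveillance opens. Relative efficacy remains identified when the delay law is unknown, even if the delay is the sum of independent strain-dependent and vaccination-dependent parts. However, root-$n$ estimation is then impossible over every Hölder class. Suppose that the log incidence curves are $s$-Hölder and that a delay is at most $t$ with probability at least $\kappa t^\gamma$. The minimax rate is $n^{-(s+1)/(2s+\gamma+3)}$ for such two-part delays when $s\ge1$, and $n^{-(s+2)/(2s+\gamma+5)}$ for a delay law shared by all cases when $s\ge2$. We also find the minimax rate for a known gamma delay of shape $\gamma\ge1$. It is root-$n$ exactly when $s\ge\gamma+1/4$, and otherwise is polynomially faster than the classical rate for quadratic functionals in deconvolution. Explicit estimators attain all three rates. They allow the probability of a missing strain to be an unknown, time-invariant function of vaccination status and a discrete post-infection covariate.

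## 1. Introduction

Sieve analysis asks whether a vaccine protects better against some strains of a pathogen than against others (Gilbert, Self and Ashby, 1998). In a case-only study, the comparison is made through the odds ratio between strain and vaccination status among cases infected at the same time. Conditioning on time is necessary because vaccine coverage and strain prevalence both change during an epidemic. Van der Laan and Gilbert (2023) leave these trends unspecified in a partially linear logistic model. They construct targeted maximum likelihood estimators that are asymptotically normal at rate $n^{-1/2}$, even when viral load affects which cases are sequenced.

Their analysis treats the delay from infection to diagnosis as negligible. In practice this delay includes an incubation period, which can differ between variants (Park et al., 2023), and a wait before testing, which can differ by vaccination status. Time is therefore a confounder measured with error, and the law of the error is rarely known.

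We show how far their results extend when delays are allowed. Identification survives an unknown delay law because of another of their assumptions, that nobody is infected before surveillance opens. The root-$n$ rate does not survive. We give lower bounds over all estimators, and matching upper bounds, under three levels of knowledge about the delay. Each rate has the form

$$
\delta_n=n^{-1/\{2+(\gamma+1)\alpha\}}, \tag{1}
$$

where $s$ is the smoothness of the incidence curves, $\gamma$ describes how rare short delays are, and $\alpha$ is as follows.

| Model | Delay law | Range | $\alpha$ |
|---|---|---|---|
| $\mathcal M_1$ | unknown, with a strain part and a vaccination part | $s\ge1,\ \gamma>0$ | $1/(s+1)$ |
| $\mathcal M_2$ | unknown, shared by all cases | $s\ge2,\ \gamma>0$ | $1/(s+2)$ |
| $\mathcal M_3$ | known gamma law of shape $\gamma$ | $s>0,\ \gamma\ge1$ | $\max\{0,\ \frac1{2s}-\frac2{4\gamma+1}\}$ |

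The estimators that attain these rates concentrate on cases diagnosed within a time of order $\delta_n^\alpha$ after the opening.

The bias caused by delays is well recognized. Seaman et al. (2022) describe the bias from adjusting for test date in place of infection date, and Valaska and Bodova (2026) show that delays can distort estimates of a variant's selective advantage. Back-calculation (Brookmeyer and Gail, 1988) recovers incidence when the delay law is known. For known error laws of smoothness $\gamma$, Butucea (2007) obtained the threshold $s=\gamma+1/4$ and the rate $n^{-4s/(4s+4\gamma+1)}$ for quadratic functionals. For unknown error laws, Schennach and Hu (2013) study identification of a regression without side information. We know of no earlier minimax theory for the case-only odds ratio under delays.

Several of our tools come from other settings. Cancelling a shared unknown kernel across channels is the basis of blind system identification (Xu et al., 1995). Identification at time zero, with slower than root-$n$ rates, arises in mixed proportional hazards models (Ishwaran, 1996; Horowitz, 1999). The known-delay analysis uses the quadratic estimation approach of Bickel and Ritov (1988) and the random-sign method of Ingster and Suslina (2003).

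## 2. Problem formulation and estimand

### 2.1 Setup and data structure

Surveillance opens at time $0$ and closes at time $1$. A case has an infection time $T$, a binary strain $J$, and a binary vaccination status $A$ at infection, which we take to be recorded correctly. The case is diagnosed at time $S=T+D$, where $D\ge0$ is the delay. A post-infection covariate $W_T$, such as viral load, is measured at diagnosis, and $\Delta$ indicates that the strain was determined. We observe $n$ independent copies of

$$O=(A,S,W_T,\Delta,\Delta J)\sim P$$

from the cases diagnosed in $[0,1]$. Neither $T$ nor $D$ is observed.

We work within one stratum of the baseline covariates $W$. If $W$ takes a fixed finite number of values, the rates are unchanged: use the largest stratum for the upper bounds and identical strata for the lower bounds.

Let $\lambda_{aj}(t)$ be, up to a common constant, the incidence at time $t$ of infections with $(A,J)=(a,j)$ that will eventually be diagnosed. Given $(A,J,T)=(a,j,t)$, the delay has a law $k_{aj}$ that does not depend on $t$. Among observed cases, $(A,J,S)$ then has density $\Lambda_{aj}(t)/Z$ on $\{0,1\}^2\times[0,1]$, where

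$$\Lambda_{aj}(t)=(\lambda_{aj}*k_{aj})(t)=\int\lambda_{aj}(t-v)\,k_{aj}(dv),\qquad Z=\sum_{a,j}\int_0^1\Lambda_{aj}(t)\,dt.$$

### 2.2 Notation

We write $I_{aj}=1\{A=a,J=j\}$, and $Pg$ for the mean of $g$ among observed cases. The empirical mean is $P_ng$. We use the same symbol for a law and its density.

The Hölder norm $\|F\|_s$ on $[0,1]$ is the largest of the sup norms of the derivatives of order $0,\dots,\lceil s\rceil-1$ and the Hölder constant, with exponent $s-\lceil s\rceil+1$, of the last of these. Except in the proof of Theorem 1, constants $c,C$ and those in $O(\cdot)$ depend only on the fixed parameters of the model.

### 2.3 Relative vaccine efficacy and the delay models

Van der Laan and Gilbert (2023) show that, if ascertainment is independent of strain given vaccination status, covariates and infection time, the odds ratio at time $t$ equals the relative vaccine efficacy $\{1-VE_1(t)\}/\{1-VE_0(t)\}$. We use the constant-efficacy model of their data analysis:

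$$
\frac{\lambda_{11}(t)\lambda_{00}(t)}{\lambda_{10}(t)\lambda_{01}(t)}=e^\beta,\qquad 0\le t\le1. \tag{2}
$$

The estimand is $\beta$. We call the delays *separable* if $k_{aj}=k_a'*k_j''$ for some laws $k_a',k_j''$ on $[0,\infty)$. This covers a strain-specific incubation period followed by an independent, vaccination-specific wait for a test. It also covers arbitrary dependence on $A$ alone or on $J$ alone.

## 3. Nonparametric identification

### 3.1 Identification from the earliest diagnoses

**Assumption 1.** *Uninfected cohort:* $\lambda_{aj}(t)=0$ for $t<0$. Each $\lambda_{aj}$ is bounded on $[0,1]$, and is right-continuous and positive at $0$.

**Assumption 2.** *Separable delays:* the delays are separable, and $k_{aj}([0,1))>0$ for all $a,j$.

**Assumption 3.** *Strain missing at random:* $P(\Delta=1\mid A,J,S,W_T)$ is positive and does not depend on $J$.

For $h>0$, define the exponentially weighted table and its log odds ratio by

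$$M_{aj}(h)=P\big[e^{-S/h}I_{aj}\big],\qquad G_1(h)=\log\frac{M_{11}(h)M_{00}(h)}{M_{10}(h)M_{01}(h)}.$$

**Theorem 1.** *Under (2) and Assumptions 1–3, $G_1$ is determined by the law of $O$, and $\beta=\lim_{h\downarrow0}G_1(h)$.*

Exponential weighting turns each convolution into a product, and separability makes the delay factors cancel from the odds ratio. No knowledge of the delay laws is needed, and they may be supported away from zero.

### 3.2 Necessity of the assumptions

Neither the uninfected cohort nor separability can simply be dropped.

**Example 1 (infections before the opening).** Let $\lambda_{aj}(t)=\exp\{(ax+jy)t+\beta aj\}$ on $[-1,1]$, and let all cases share a delay law on $[0,1]$. Here $x$ is the trend in the log odds of vaccination and $y$ is the growth advantage of strain 1. On $[0,1]$,

$$\Lambda_{aj}(t)=\lambda_{aj}(t)\,E e^{-(ax+jy)D}.$$

These are exactly the curves of a model with no delay and coefficient

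$$\beta+\log\frac{Ee^{-(x+y)D}}{Ee^{-xD}\,Ee^{-yD}}.$$

The added term is positive whenever $x=y\ne0$ and $D$ is not constant. An analysis in diagnosis time thus fits perfectly and estimates the wrong quantity.

**Example 2 (nonseparable delays).** For $v>0$, multiply $\lambda_{11}$ by $e^v$. Multiply $k_{11}$ by $e^{-v}$ and place the remaining mass after the closing time. The law of $(A,J,S)$ is unchanged, while $\beta$ increases by $v$.

## 4. Minimax estimation

Fix $s>0$, $L\ge3$, $\gamma>0$ and $\kappa,\underline\Pi\in(0,1)$. From now on, we assume (2), Assumption 1 and the following conditions.

**Condition 1.** *Smooth incidence:* $\|\log\lambda_{aj}\|_s\le L$ for all $a,j$.

**Condition 2.** *Time-invariant missingness:* $W_T$ takes values in a fixed finite set, and $P(\Delta=1\mid A,J,S,W_T)=\Pi(A,W_T)\ge\underline\Pi$ for an unknown function $\Pi$.

The law of $W_T$ given $(A,J,T,D)$ is unrestricted, so viral load may depend on the delay. Let $\mathcal K$ be the set of laws $k$ on $[0,\infty)$ with $k([0,t])\ge\kappa t^\gamma$ for $0\le t\le1$. The three models are:

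- $\mathcal M_1$: the delays are separable and each $k_{aj}$ is an unknown member of $\mathcal K$.
- $\mathcal M_2$: all $k_{aj}$ equal one unknown member of $\mathcal K$.
- $\mathcal M_3$: all $k_{aj}$ equal the gamma law with known shape $\gamma$ and known rate $\theta$.

The minimax risk is $\mathcal R_n(\mathcal M)=\inf_{\hat\beta}\sup_{P\in\mathcal M}E_P|\hat\beta-\beta|$. For each model, take $\alpha$ from the table in Section 1, define $\delta_n$ by (1), and put $h_n=\delta_n^\alpha$. Then

$$
n h_n^{\gamma+1}=\delta_n^{-2}. \tag{3}
$$

All our estimators use inverse probability weights. Let $\hat\Pi(a,v)$ be the larger of $\underline\Pi$ and the proportion sequenced among cases with $(A,W_T)=(a,v)$. Set it to $1$ if there are no such cases. For a function $g$ of $(A,J,S)$, write

$$\hat Pg=P_n\big[\Delta\, g/\hat\Pi(A,W_T)\big].$$

### 4.1 Estimation when the delay law is unknown

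Define the weighted mean diagnosis times $\bar S_{aj}(h)=P[Se^{-S/h}I_{aj}]/M_{aj}(h)$ and the corrected log odds ratio

$$G_2(h)=G_1(h)-\frac{\{\bar S_{10}(h)-\bar S_{00}(h)\}\{\bar S_{01}(h)-\bar S_{00}(h)\}}{h^2}.$$

For $m\in\{1,2\}$, obtain $\hat G_m$ by replacing $P$ with $\hat P$. With $\ell=\lceil s\rceil+m$, the estimator for $\mathcal M_m$ is the extrapolation

$$\hat\beta_m=\sum_{i=1}^{\ell}(-1)^{i-1}\binom{\ell}{i}\hat G_m(ih_n).$$

It is truncated to $[-4L,4L]$ and set to zero if undefined.

**Theorem 2.** *Let $m\in\{1,2\}$ and $s\ge m$. For all large $n$,*

$$\sup_{P\in\mathcal M_m}E_P|\hat\beta_m-\beta|\le C\,n^{-(s+m)/(2s+2m+\gamma+1)}.$$

**Theorem 3.** *Let $m\in\{1,2\}$ and $s\ge m$. For all large $n$, there are $P_0,P_1\in\mathcal M_m$, with no missing strains, such that*

$$\beta(P_0)=0,\qquad \beta(P_1)\ge c\,n^{-(s+m)/(2s+2m+\gamma+1)},\qquad \mathrm{TV}(P_0^n,P_1^n)\le1/10.$$

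*For $m=1$, their delay laws depend on the strain only. Consequently,*

$$\mathcal R_n(\mathcal M_m)\asymp n^{-(s+m)/(2s+2m+\gamma+1)}.$$

We now explain the two exponents. The bias of $G_1(h)$ is essentially the covariance of the vaccination trend and the strain trend over a window of length $h$. Extrapolation removes the part that is polynomial in $h$. The leading remainder pairs the rough part of one trend, of size $h^s$, with the linear part of the other, of size $h$.

With a shared delay law, this remainder can be read from the mean diagnosis times, and $G_2$ subtracts it. What is left pairs the rough part of overall incidence with both linear trends, and has size $h^{s+2}$. Theorem 3 shows that no further correction is possible, because rough changes in incidence can be exchanged for changes in the delay law.

Theorem 3 also limits the power of every test of equal efficacy. It holds for every $\gamma>0$ and $\kappa<1$. For $\kappa>1/2$, the median delay in $\mathcal K$ is at most $(2\kappa)^{-1/\gamma}$, so root-$n$ estimation fails even in classes where the median delay is an arbitrarily small fraction of the study period.

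### 4.2 Estimation when the delay law is known

Write $h=h_n$ and $N=\lceil\delta_n^{-2/(4\gamma+1)}\rceil$. Fix a nonzero $\chi\in C_c^\infty(0,1)$, and let $e_1,e_2,\dots$ be the real trigonometric basis of $L^2[0,1]$ in order of frequency. Define

$$\varphi_l(t)=h^{-1}(\chi e_l)(t/h),\qquad g_l=(1-\partial_t/\theta)^\gamma\varphi_l,$$

where the operator is the Fourier multiplier $(1-i\omega/\theta)^\gamma$. Compute $\hat P[g_l(S)I_{aj}]$ separately on the two halves of the sample, and call the results $\hat c'_{aj,l}$ and $\hat c''_{aj,l}$. Set

$$\hat Q_1=\sum_{l\le N}\hat c'_{11,l}\hat c''_{00,l},\qquad \hat Q_0=\sum_{l\le N}\hat c'_{10,l}\hat c''_{01,l},\qquad \hat\beta_3=\log\frac{\max(\hat Q_1,c_0)}{\max(\hat Q_0,c_0)},$$

where $c_0=e^{-4L}\int\chi^2/16$.

**Theorem 4.** *Let $s>0$ and $\gamma\ge1$. Then $\mathcal R_n(\mathcal M_3)\asymp\delta_n$, where $\delta_n$ is given by (1) with*

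$$\alpha=\max\Big\{0,\ \frac1{2s}-\frac2{4\gamma+1}\Big\}.$$

*The estimator $\hat\beta_3$ attains this rate, and the lower bound holds with no missing strains. In particular, root-$n$ estimation is possible if and only if $s\ge\gamma+1/4$.*

The threshold agrees with that of Butucea (2007), but the rate below it does not. Put $z=(4\gamma+1)/(4s)-1>0$. The classical exponent and ours are, respectively,

$$\frac1{2+z}\qquad\text{and}\qquad\frac1{2+\frac{2\gamma+2}{4\gamma+1}z}.$$

Ours is strictly larger. The reason is that (2) allows $\beta$ to be computed on any time window. Few cases are diagnosed just after the opening, so counting noise is small there and rapid changes in incidence are easier to recover.

### 4.3 Comparison and limitations

For $s=2$ and $\gamma=3$, the exponents in $\mathcal M_1$, $\mathcal M_2$ and $\mathcal M_3$ are $3/10$, $1/3$ and $13/31$. The classical deconvolution exponent is $8/21$.

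We have not determined the rate in $\mathcal M_m$ when $s<m$, for $m=1,2$. The rate results do not cover continuous baseline covariates, time-varying sequencing probabilities, or delay laws such as the lognormal that put less than polynomial mass near zero. The bandwidths use $s$ and $\gamma$, and we make no claim about finite-sample performance.

## References

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* 50, 381–393.

Brookmeyer, R. and Gail, M. H. (1988). A method for obtaining short-term projections and lower bounds on the size of the AIDS epidemic. *J. Amer. Statist. Assoc.* 83, 301–308.

Butucea, C. (2007). Goodness-of-fit testing and quadratic functional estimation from indirect observations. *Ann. Statist.* 35, 1907–1930.

Gilbert, P. B., Self, S. G. and Ashby, M. A. (1998). Statistical methods for assessing differential vaccine protection against human immunodeficiency virus types. *Biometrics* 54, 799–814.

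Horowitz, J. L. (1999). Semiparametric estimation of a proportional hazard model with unobserved heterogeneity. *Econometrica* 67, 1001–1028.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.

Ishwaran, H. (1996). Uniform rates of estimation in the semiparametric Weibull mixture model. *Ann. Statist.* 24, 1572–1585.

Park, S. W. et al. (2023). Inferring the differences in incubation-period and generation-interval distributions of the Delta and Omicron variants of SARS-CoV-2. *Proc. Natl. Acad. Sci.* 120, e2221887120.

Schennach, S. M. and Hu, Y. (2013). Nonparametric identification and semiparametric estimation of classical measurement error models without side information. *J. Amer. Statist. Assoc.* 108, 177–186.

Seaman, S. R. et al. (2022). Adjusting for time of infection or positive test when estimating the risk of a post-infection outcome in an epidemic. *Stat. Methods Med. Res.* 31, 1942–1958.

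Valaska, R. and Bodova, K. (2026). Observation delays can bias inference of selective advantage in evolutionary competition. arXiv:2608.30085.

van der Laan, L. and Gilbert, P. B. (2023). Semiparametric logistic regression for inference on relative vaccine efficacy in case-only studies with informative missingness. arXiv:2303.11462.

Xu, G., Liu, H., Tong, L. and Kailath, T. (1995). A least-squares approach to blind channel identification. *IEEE Trans. Signal Process.* 43, 2982–2993.

## Appendix A. Proof of the identification result

**Proof of Theorem 1.** By Assumption 3, weighting sequenced cases by $1/P(\Delta=1\mid A,S,W_T)$ recovers $M_{aj}$ from the law of $O$.

Extend $\lambda_{aj}$ to $t>1$ by its value at $1$. This preserves (2) and leaves $\Lambda_{aj}$ unchanged on $[0,1]$. Write $\mathcal LF(h)=\int_{[0,\infty)}e^{-t/h}F(dt)$. Then

$$
ZM_{aj}(h)=\mathcal L\lambda_{aj}(h)\,\mathcal Lk_{aj}(h)-\int_1^\infty e^{-t/h}\Lambda_{aj}(t)\,dt. \tag{4}
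$$

The last integral is $O(he^{-1/h})$. Dominated convergence gives $\mathcal L\lambda_{aj}(h)/h\to\lambda_{aj}(0)>0$. For some $d<1$ we have $k_{aj}([0,d])>0$, and $\mathcal Lk_{aj}(h)\ge k_{aj}([0,d])e^{-d/h}$. Hence

$$ZM_{aj}(h)=h\lambda_{aj}(0)\,\mathcal Lk'_a(h)\,\mathcal Lk''_j(h)\{1+o(1)\}.$$

The delay factors cancel from the odds ratio, and (2) at $t=0$ gives the result. ∎

## Appendix B. Proofs of the upper bounds

In all three models, $c\le Z\le4e^L$ and $\Lambda_{aj}(t)\ge ct^\gamma$ on $[0,1]$. In particular,

$$
M_{aj}(h)\ge ch^{\gamma+1},\qquad 0<h\le1. \tag{5}
$$

**Lemma 1.** *For every function $g$ of $(A,J,S)$, $E(\hat Pg-Pg)^2\le CPg^2/n$.*

**Proof.** Let $Y=(A,W_T)$, let $1_y=1\{Y=y\}$, and put $d_y=1/\hat\Pi(y)-1/\Pi(y)$. Then

$$\hat Pg-Pg=(P_n-P)\frac{\Delta g}{\Pi}+\sum_yd_y(P_n-P)(\Delta g1_y)+\sum_yd_yP(\Delta g1_y).$$

Since $|d_y|\le1/\underline\Pi$, the first two terms have second moment at most $CPg^2/n$.

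Let $n_y$ be the number of cases with $Y=y$. Given $n_y$, the number sequenced is binomial, so

$$Ed_y^2\le CE(n_y+1)^{-1}\le C/\{nP(Y=y)\}.$$

Also $\{P(\Delta g1_y)\}^2\le P(Y=y)Pg^2$. Summing over the finitely many $y$ of positive probability completes the proof. ∎

**Lemma 2.** *Let $m\in\{1,2\}$, $s\ge m$ and $P\in\mathcal M_m$. There are coefficients $b_r$, not depending on $h$, such that for $0<h\le1$,*

$$G_m(h)=\beta+\sum_{r=1}^{\ell-1}b_rh^r+O(h^{s+m}).$$

*If $m=2$, then also $\bar S_{10}(h)-\bar S_{00}(h)=O(h^2)$ and $\bar S_{01}(h)-\bar S_{00}(h)=O(h^2)$.*

**Proof.** *Step 1: removing the delay.* Extend the curves as in Appendix A. By (4) and (5), integrating over $[0,\infty)$ in place of $[0,1]$ changes $\log M_{aj}$ and $\bar S_{aj}$ by $O(h^r)$ for every $r$. We make this change.

By (2), we can write

$$\log\{\lambda_{aj}(t)/\lambda_{aj}(0)\}=f(t)+ax(t)+jy(t),$$

where $f,x,y$ are bounded, vanish at $0$, and have bounded $s$-Hölder norms on $[0,1]$. Let $U$ be a standard exponential variable, and identify a function $F$ with the random variable $F(hU)$. For bounded $g$, let $E_g$ and $\mathrm{Cov}_g$ refer to the law of $U$ tilted by $e^{g(hU)}$.

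The delay factors cancel from $G_1$, which leaves

$$
\begin{aligned}
G_1(h)-\beta&=\log Ee^{f+x+y}-\log Ee^{f+x}-\log Ee^{f+y}+\log Ee^f\\
&=\int_0^1\!\!\int_0^1\mathrm{Cov}_{f+ux+vy}(x,y)\,du\,dv.
\end{aligned} \tag{6}
$$

In $\mathcal M_2$, $\bar S_{aj}$ is the sum of $hE_{f+ax+jy}U$ and a weighted mean delay that is the same in all four cells. Therefore

$$\bar S_{10}-\bar S_{00}=h\int_0^1\mathrm{Cov}_{f+ux}(U,x)\,du,$$

and likewise for $\bar S_{01}-\bar S_{00}$. It follows that

$$
G_2(h)-\beta=\int_0^1\!\!\int_0^1\big\{\mathrm{Cov}_{f+ux+vy}(x,y)-\mathrm{Cov}_{f+ux}(U,x)\,\mathrm{Cov}_{f+vy}(U,y)\big\}\,du\,dv. \tag{7}
$$

*Step 2: two covariance bounds.* Write $\|X\|_3=(E|X|^3)^{1/3}$ under the untilted law. For uniformly bounded $g,g'$,

$$
\begin{aligned}
|\mathrm{Cov}_g(X,Y)|&\le C\|X\|_3\|Y\|_3,\\
|\mathrm{Cov}_g(X,Y)-\mathrm{Cov}_{g'}(X,Y)|&\le C\|X\|_3\|Y\|_3\|g-g'\|_3.
\end{aligned} \tag{8}
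$$

The first bound holds because tilted densities are bounded. For the second, the derivative of the covariance along the segment from $g$ to $g'$ is the third joint cumulant of $X$, $Y$ and $g'-g$. Since $\|x\|_3,\|y\|_3=O(h)$, the assertion about $\bar S$ follows.

*Step 3: removing the rough parts.* Let $\bar f$ be the Taylor polynomial of $f$ at $0$ of degree $\lceil s\rceil-1$, multiplied by a fixed smooth cutoff that equals $1$ on $[0,1]$ and $0$ beyond $2$. Put $\tilde f=f-\bar f$, and define $\bar x,\tilde x,\bar y,\tilde y$ in the same way. The original and barred functions have $\|\cdot\|_3=O(h)$, while the remainders have $\|\cdot\|_3=O(h^s)$.

By (8), replacing $f,x,y$ by $\bar f,\bar x,\bar y$ in the tilts changes (6) and (7) by $O(h^{s+2})$. With the tilts now fixed, the integrand is a bilinear form $B(x,y)$, and

$$B(x,y)-B(\bar x,\bar y)=B(\tilde x,\bar y)+B(\bar x,\tilde y)+B(\tilde x,\tilde y).$$

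The last term is $O(h^{2s})$, which is $O(h^{s+m})$ because $s\ge m$. The other two terms are $O(h^{s+1})$. This suffices for $m=1$.

For $m=2$, consider $B(\tilde x,\bar y)$. Replacing all tilts by zero costs $O(h^{s+2})$ by (8). Replacing $\bar y$ by $y'(0)hU$ also costs $O(h^{s+2})$. What remains is

$$y'(0)h\big\{\mathrm{Cov}(\tilde x,U)-\mathrm{Cov}(U,\tilde x)\,\mathrm{Var}(U)\big\}=0,$$

since $\mathrm{Var}(U)=1$. The term $B(\bar x,\tilde y)$ is handled symmetrically.

*Step 4: expanding the smooth part.* Up to $O(h^{s+m})$, we may thus evaluate (6) or (7) at $(\bar f,\bar x,\bar y)$. These functions have bounded derivatives of every order. Differentiation under the expectation shows that the resulting function of $h\in[0,1]$ does too, and it vanishes at $h=0$. Taylor's theorem, with remainder $O(h^\ell)$ and $\ell\ge s+m$, finishes the proof. ∎

**Proof of Theorem 2.** Here $\delta_n=h_n^{s+m}$. The extrapolation weights sum to one and annihilate $i\mapsto i^r$ for $1\le r<\ell$. By Lemma 2, the population version of $\hat\beta_m$ is therefore within $C\delta_n$ of $\beta$.

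Fix $h=ih_n$ with $i\le\ell$. Both $e^{-S/h}I_{aj}$ and $(S-\bar S_{aj})e^{-S/h}I_{aj}$ have second moment at most $M_{aj}$, and the latter has mean zero. Write $\hat M_{aj}=\hat P[e^{-S/h}I_{aj}]$. By Lemma 1, (5) and (3), the variables

$$\frac{\hat M_{aj}-M_{aj}}{M_{aj}}\qquad\text{and}\qquad\frac{\hat P[(S-\bar S_{aj})e^{-S/h}I_{aj}]}{M_{aj}}$$

have second moments at most $C/(nM_{aj})\le C\delta_n^2$.

Let $\mathcal E$ be the event that $\hat M_{aj}\ge M_{aj}/2$ for all $a,j,i$. Its complement has probability $O(\delta_n^2)$. On $\mathcal E$, the errors in $\log\hat M_{aj}$ and in the estimate of $\bar S_{aj}$ are bounded by constant multiples of the two displayed variables in absolute value. Hence $E[|\hat G_1-G_1|1_{\mathcal E}]\le C\delta_n$.

For $m=2$, each of the two differences in the correction term is $O(h^2)$ by Lemma 2. By Cauchy–Schwarz, the expected absolute error of the correction on $\mathcal E$ is at most

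$$C(h^2\delta_n+\delta_n^2)/h^2\le C\delta_n.$$

Finally, $|\beta|\le4L$. Truncation therefore cannot increase the error, and the complement of $\mathcal E$ contributes $O(\delta_n^2)$. ∎

**Proof of the upper bound in Theorem 4.** Write $h=h_n$ and $\delta=\delta_n$. By construction, $Eg_l(t+D)=\varphi_l(t)$. For an integer $r>\gamma$, we also have

$$g_l(t)=E\big[\{(1-\partial_t/\theta)^r\varphi_l\}(t+D')\big],$$

where $D'$ is gamma with shape $r-\gamma$ and rate $\theta$. Thus $g_l$ is real and bounded, and it vanishes on $[h,\infty)$. It follows that

$$c_{aj,l}:=P[g_l(S)I_{aj}]=Z^{-1}\int_0^1\chi(u)\lambda_{aj}(hu)e_l(u)\,du.$$

Let $Q_1=\sum_lc_{11,l}c_{00,l}$ and $Q_0=\sum_lc_{10,l}c_{01,l}$. By Parseval's identity and (2), $Q_1/Q_0=e^\beta$ and $Q_0,Q_1\ge c_0$. It is enough to prove $E|\hat Q_i-Q_i|\le C\delta$.

*Coefficient decay.* The function $u\mapsto\lambda_{aj}(hu)$ is a polynomial with bounded coefficients plus a remainder of Hölder norm $O(h^s)$. After multiplication by $\chi$, Jackson's approximation theorem gives

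$$
\sum_{l>R}c_{aj,l}^2\le C\{(h/R)^{2s}+R^{-2\gamma-1}\},\qquad R\ge1. \tag{9}
$$

Our choices give $(h/N)^{2s}\le\delta$ and $N^{-2\gamma-1}\le\delta$. Truncating $Q_i$ at $N$ therefore costs $O(\delta)$.

Summing (9) over dyadic blocks gives

$$
\sum_{l\le N}l^{2\gamma}c_{aj,l}^2\le C. \tag{10}
$$

For $s>\gamma$ the dyadic sum is geometric. For $s\le\gamma$ it is at most $C+CN^{2\gamma}\delta\log(2N)$, and $N^{2\gamma}\delta\le C\delta^{1/(4\gamma+1)}$.

*Stochastic error.* The density of $S$ is at most $Ch^\gamma$ on $[0,h]$. For any vector $u\in\mathbb R^N$, Plancherel's theorem and rescaling give

$$P\Big\{\sum_lu_lg_l(S)\Big\}^2\le Ch^\gamma h^{-2\gamma-1}\Big\|\chi\sum_lu_le_l\Big\|_{H^\gamma}^2\le Ch^{-\gamma-1}\sum_ll^{2\gamma}u_l^2.$$

Let $\epsilon'$ and $\epsilon''$ be the error vectors of the two factors in $\hat Q_i$. They are independent. Since $\hat P$ is linear, Lemma 1 and (3) give

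$$E(u^\top\epsilon')^2\le C\delta^2\sum_{l\le N}l^{2\gamma}u_l^2,$$

and the same bound holds for $\epsilon''$. By (10), the two terms of $\hat Q_i-Q_i$ that are linear in these errors have second moment $O(\delta^2)$. Conditioning on $\epsilon''$ and using the bound twice gives

$$E(\epsilon'^\top\epsilon'')^2\le C\delta^4\sum_{l\le N}l^{4\gamma}\le C\delta^4N^{4\gamma+1}\le C\delta^2.\qquad∎$$

## Appendix C. Proofs of the lower bounds

Throughout, $\Delta=1$ and $W_T$ is constant. Write $h=h_n$, $\delta=\delta_n$ and $q=\lceil\gamma\rceil$. Put $\varepsilon=\eta\delta$, where $\eta\in(0,1]$ will be a small constant. The constants $C$ below do not depend on $\eta$. Define

$$\|F\|_*^2=\int_0^1F(t)^2t^{-\gamma}\,dt.$$

We say that a function has *vanishing moments* if it is orthogonal to all polynomials of degree less than $q$.

We use Le Cam's inequality in the following form. Suppose that two priors are concentrated on values of $\beta$ that differ by $d$, and that the induced laws of the sample have total variation distance at most $1/10$. Then the minimax absolute-error risk is at least $9d/20$.

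**Lemma 3.** *Let $k$ have a density on $(0,1]$ with $|k^{(r)}(t)|\le Ct^{\gamma-1-r}$ for $r=0,\dots,q$. Suppose that $R$ is supported in $[0,H]$, $H\le1/2$, has vanishing moments, and satisfies $|R|\le1$. Then $\|R*k\|_*^2\le CH^{\gamma+1}$.*

**Proof.** For $t\le2H$, we have $|R*k|(t)\le Ct^\gamma$. For $t>2H$, subtract from $v\mapsto k(t-v)$ its Taylor polynomial of degree $q-1$. This gives $|R*k|(t)\le CH^{q+1}t^{\gamma-1-q}$. Square both bounds and integrate against $t^{-\gamma}$, using $2q+1>\gamma$. ∎

### C.1 Unknown delay law

**Proof of Theorem 3.** Here $\varepsilon=\eta h^{s+m}$. The idea is to move a small convolution factor from the delay law to the incidence curves. For exponential curves, this multiplies the odds ratio by a constant after time $h$. We then repair one curve on $[0,h]$ so that (2) holds exactly.

*Step 1: the perturbation.* Choose $\chi_0,\dots,\chi_{q-1}\in C_c^\infty(1/4,1)$ with $\int\chi_r(u)u^{r'}du=1\{r=r'\}$ for $0\le r'<q$. Choose a smooth $\psi_0$ on $[0,1]$ that equals $1$ on $[0,1/4]$, is zero near $1$, and has vanishing moments. Such a function is obtained from any cutoff by subtracting multiples of the $\chi_r$.

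For $w$ in the closed unit ball of $\mathbb R^q$, put

$$\psi_w=\psi_0+\sum_rw_r\chi_r,\qquad \varrho(hu)=-\frac{\varepsilon}{h^{m+1}}\frac{\psi_w'(u)}{(-u)^m}\quad(0<u<1),$$

and set $\varrho=0$ elsewhere. The function $\varrho$ is smooth and supported in $[h/4,h]$. Define

$$V_l(t)=1+\int_0^te^{lv}\varrho(v)\,dv,\qquad l=0,1,2.$$

For $0\le r\le\lceil s\rceil$, the $r$th derivative of $V_l-1$ is $O(\eta h^{s-r})$. Hence $V_l=1+O(h^s)$ and $\|\log V_l\|_s\le C\eta$. Each $V_l$ is constant on $[h,1]$. All estimates are uniform in $w$.

*Step 2: the two hypotheses.* Let

$$\lambda^0_{aj}(t)=e^{-(2-a-j)t},\qquad t\ge0,$$

which satisfies (2) with $\beta=0$. Call all four cells *affected* if $m=2$, and only the cells with $j=1$ if $m=1$. Note that

$$\lambda^0_{aj}+\lambda^0_{aj}*\varrho=\lambda^0_{aj}V_{2-a-j}.$$

Fix $\kappa'\in(\kappa,1)$. Let $k$ have density $\kappa'\gamma t^{\gamma-1}$ on $(0,1]$, with its remaining mass at $2$. Let $\tilde k$ have density $k+k*\varrho$ on $(0,1]$, again with its remaining mass at $2$.

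To check that $\tilde k$ is a law in $\mathcal K$, use $|\varrho|\le Ch^{s-1}$. For $t\le2h$,

$$|k*\varrho|(t)\le Ch^{s-1}k([0,t])\le Ch^sk(t).$$

For $t>2h$, the same final bound holds because $k(t-v)\le Ck(t)$ when $v\le h$. Thus $\tilde k=k\{1+O(h^s)\}$ on $(0,1]$, and $\tilde k\in\mathcal K$ for large $n$.

Under $P_0$, the curves are $\lambda^0$. The delay law is $\tilde k$ in affected cells and $k$ in the others. So $P_0\in\mathcal M_m$.

Under $P_1$, the delay law is $k$ in every cell. For $(a,j)\ne(1,1)$, set $\lambda^1_{aj}=\lambda^0_{aj}V_{2-a-j}$ in affected cells and $\lambda^1_{aj}=\lambda^0_{aj}$ otherwise. In the last cell, set $\lambda^1_{11}=e^{\beta_1}F$, where

$$F=\begin{cases}V_1,&m=1,\\ V_1^2/V_2,&m=2,\end{cases}\qquad e^{\beta_1}=\frac{V_0(h)}{F(h)}.$$

Direct substitution shows that (2) holds with $\beta=\beta_1$. Since $\|\log\lambda^0_{aj}\|_s\le2$, Step 1 gives Condition 1 when $\eta$ is small. So $P_1\in\mathcal M_m$.

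By associativity of convolution, on $[0,1]$,

$$
\Lambda^1_{aj}-\Lambda^0_{aj}=1\{a=j=1\}\,R*k,\qquad R=e^{\beta_1}F-V_0. \tag{11}
$$

The residual $R$ is zero on $[h,1]$.

*Step 3: the size of $\beta_1$ and $R$.* We have the exact identities

$$V_0(t)-V_1(t)=\int_0^t(1-e^v)\varrho(v)\,dv$$

and

$$(V_0V_2-V_1^2)(t)=\int_0^t(1-e^v)^2\varrho(v)\,dv+\frac12\int_0^t\!\!\int_0^t(e^v-e^{v'})^2\varrho(v)\varrho(v')\,dv\,dv'.$$

When $m=2$, the double integral is $O(\varepsilon^2/h^2)=O(\varepsilon h^s)$. Substitute the definition of $\varrho$ and use $1-e^v=-v\{1+O(h)\}$ for $v\le h$. For either value of $m$, this yields

$$(V_0-F)(hu)=\varepsilon\{1-\psi_w(u)+o(1)\},$$

uniformly in $u\in[0,1]$ and in $w$. Since $R=(e^{\beta_1}-1)F-(V_0-F)$, we obtain

$$
\beta_1=\varepsilon\{1+o(1)\},\qquad R(hu)=\varepsilon\{\psi_w(u)+o(1)\}. \tag{12}
$$

*Step 4: making the moments vanish exactly.* Define the continuous map

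$$\Phi(w)=\Big(\varepsilon^{-1}\int_0^1R(hu)u^r\,du\Big)_{0\le r<q}.$$

By (12), $\Phi(w)=w+o(1)$ uniformly on the unit ball. For large $n$, the map $w\mapsto w-\Phi(w)$ sends the ball into itself. Brouwer's fixed point theorem gives a $w$ with $\Phi(w)=0$. For this $w$, the residual $R$ has vanishing moments.

*Step 5: the distance.* We have $\Lambda^0_{11}(t)\ge ct^\gamma$. By (11), (12) and Lemma 3,

$$\sum_{a,j}\int_0^1\Big(\sqrt{\Lambda^1_{aj}}-\sqrt{\Lambda^0_{aj}}\Big)^2\le C\|R*k\|_*^2\le C\varepsilon^2h^{\gamma+1}=C\eta^2/n.$$

Normalizing two vectors in $L^2$ increases their distance by at most a factor $2$ divided by the norm of either one. Since $Z\ge c$, the squared Hellinger distance between $P_0$ and $P_1$ is at most $C\eta^2/n$. Thus $\mathrm{TV}(P_0^n,P_1^n)\le C\eta\le1/10$ for small $\eta$.

Together with (12), this proves the first assertion. Le Cam's inequality and Theorem 2 give the minimax rate. ∎

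### C.2 Known delay law

**Proof of the lower bound in Theorem 4.** Let $k$ be the gamma density, and put $\sigma_a=2a-1$. Let $P_1$ have the constant curves

$$\lambda^1_{aj}=1+\varepsilon\sigma_a\sigma_j,$$

for which $\beta=4\varepsilon\{1+o(1)\}$. If $\alpha=0$, compare $P_1$ with the law whose curves all equal $1$. The $\chi^2$ divergence is $\varepsilon^2=\eta^2/n$, which proves the claim.

Assume now that $\alpha>0$. Put $b=h/N$, so that $b^{2s}\asymp\delta$, and call the intervals $[ib,(i+1)b)$ *bins*. We imitate $P_1$ by correlated oscillations of coverage and strain prevalence that begin at time $h$.

*Step 1: two fixed functions.* Let

$$\psi=\sum_{r=0}^q(-1)^r\binom qr1_{[r,r+1)}.$$

This function equals $1$ on $[0,1)$ and has vanishing moments. Moreover, $\psi_h(t)=\psi(t/h)$ is constant on each bin.

We also need $\xi\in C_c^\infty(0,1)$ such that both $\xi$ and $\xi^2-1$ have vanishing moments on $[0,1]$. Take $\xi_0\in C_c^\infty(-1,1)$ with vanishing moments and $\int\xi_0^2=1$. Let $u_1,\dots,u_q$ be the Gauss–Legendre nodes on $[0,1]$, and set

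$$\xi(u)=\sum_{i=1}^qa_i\tau^{-1/2}\xi_0\{(u-u_i)/\tau\}.$$

For small $\tau$ the summands have disjoint supports. The equations $\int\xi^2u^r\,du=1/(r+1)$, $0\le r<q$, are then linear in the $a_i^2$. As $\tau\to0$, their matrix converges to an invertible Vandermonde matrix, and their solution converges to the positive quadrature weights. Hence a small fixed $\tau$ works.

*Step 2: the prior.* Let $r_0$ be the least integer with $2^{r_0}h\ge1$. For independent uniform signs $\zeta_i$, indexed by the bins in $[h,2^{r_0}h)$, set

$$x(t)=\sqrt\varepsilon\sum_i\zeta_i\,\xi(t/b-i),\qquad y=(1-\psi_h)x,\qquad\lambda^\zeta_{aj}=(1+\sigma_ax)(1+\sigma_jy).$$

These curves satisfy (2) with $\beta=0$. The functions $x$ and $y$ are smooth and have Hölder norms $O(\sqrt\varepsilon\,b^{-s})=O(\sqrt\eta)$. So the corresponding laws $P_\zeta$ belong to $\mathcal M_3$ for small $\eta$.

The product $xy$ does not depend on $\zeta$. The mean of $P_\zeta$ over the signs is therefore the law $\bar P$ with curves $\bar\lambda_{aj}=1+\sigma_a\sigma_jxy$. The laws $P_\zeta$, $\bar P$ and $P_1$ all have the same normalizing constant $Z$. Their densities are at least $ct^\gamma$.

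*Step 3: a smoothing inequality.* Suppose that $F$ is supported in $[2^rh,2^{r+1}h]$ and has vanishing moments on each bin. We claim that

$$
\|F*k\|_*\le C(2^rh)^{-\gamma/2}b^\gamma\|F\|_2. \tag{13}
$$

The $q$-fold primitive $H$ of $F$ vanishes, with its first $q-1$ derivatives, at every bin endpoint. Hence $\|H\|_2\le b^q\|F\|_2$.

The Fourier transform of $k$ is bounded by $C|\omega|^{-\gamma}$. For $|\omega|>1/b$, this is at most $Cb^\gamma$. For $|\omega|\le1/b$, use

$$|\hat F(\omega)||\omega|^{-\gamma}=|\hat H(\omega)||\omega|^{q-\gamma}\le b^{\gamma-q}|\hat H(\omega)|.$$

Plancherel's theorem gives $\|F*k\|_2\le Cb^\gamma\|F\|_2$. Since $F*k$ is zero before time $2^rh$, (13) follows.

*Step 4: $\bar P$ is close to $P_1$.* Let $\xi_b$ be the $b$-periodic extension of $\xi(\cdot/b)$. On $[0,1]$,

$$\lambda^1_{aj}-\bar\lambda_{aj}=\varepsilon\sigma_a\sigma_j\{\psi_h+(1-\psi_h)(1-\xi_b^2)\}.$$

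Apply Lemma 3, with $H=(q+1)h$, to the first term. The second term is bounded, is zero on $[0,h)$, and has vanishing moments on each bin. Apply (13) to its restrictions to the dyadic blocks. Using $\gamma\ge1$, we get

$$
\begin{aligned}
\|(\lambda^1_{aj}-\bar\lambda_{aj})*k\|_*&\le C\varepsilon h^{(\gamma+1)/2}+C\varepsilon b^\gamma\sum_{r<r_0}(2^rh)^{(1-\gamma)/2}\\
&\le C\varepsilon h^{(\gamma+1)/2}(1+r_0N^{-\gamma}).
\end{aligned}
$$

Here $r_0=O(\log n)$, while $N$ grows as a power of $n$. By (3), $n\chi^2(P_1,\bar P)\le C\eta^2$. Therefore $\mathrm{TV}(P_1^n,\bar P^n)\le C\eta$.

*Step 5: the mixture is close to $\bar P^n$.* Let $p_\zeta$ and $\bar p$ be the densities of $P_\zeta$ and $\bar P$. Since $\lambda^\zeta_{aj}-\bar\lambda_{aj}=\sigma_ax+\sigma_jy$, the map

$$\mathcal A:\zeta\mapsto(p_\zeta-\bar p)/\sqrt{\bar p}$$

extends linearly to real vectors $\zeta$. Let $\Gamma=\mathcal A^*\mathcal A$.

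Block $r$ contains $2^rN$ bins. By (13), the restriction of $\mathcal A$ to these coordinates has operator norm at most $C(2^rh)^{-\gamma/2}b^\gamma\sqrt{\varepsilon b}$. The triangle inequality for the Schatten 4-norm gives

$$\|\Gamma\|_F^{1/2}=\|\mathcal A\|_{S_4}\le C\sum_{r\ge0}(2^rN)^{1/4}(2^rh)^{-\gamma/2}b^{\gamma+1/2}\varepsilon^{1/2},$$

where $\|\cdot\|_F$ is the Frobenius norm. The series converges because $\gamma>1/2$. Substituting $b=h/N$ and using (3),

$$n\|\Gamma\|_F\le C\varepsilon\,nh^{\gamma+1}N^{-2\gamma-1/2}\le C\eta.$$

For an independent copy $\zeta'$ of $\zeta$,

$$
\begin{aligned}
1+\chi^2(E_\zeta P_\zeta^n,\bar P^n)&=E(1+\zeta^\top\Gamma\zeta')^n\le Ee^{n\zeta^\top\Gamma\zeta'}\\
&\le\det(I-n^2\Gamma^2)^{-1/2}\le e^{n^2\|\Gamma\|_F^2}.
\end{aligned}
$$

The first inequality uses $1+\zeta^\top\Gamma\zeta'=\int p_\zeta p_{\zeta'}/\bar p\ge0$. The second replaces each sign vector in turn by a standard Gaussian vector, using $\cosh v\le e^{v^2/2}$. The last holds when $n^2\|\Gamma\|_F^2\le1/2$.

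Combining Steps 4 and 5 gives $\mathrm{TV}(E_\zeta P_\zeta^n,P_1^n)\le C\eta\le1/10$ for small $\eta$. The two values of $\beta$ differ by $4\eta\delta\{1+o(1)\}$, so Le Cam's inequality yields $\mathcal R_n(\mathcal M_3)\ge c\delta_n$. ∎
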